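# Trading rounds of up-correction for bandwidth in fault-tolerant Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduce algorithm of Küttler and Härtig tolerates $f$ process failures by delivering $f+1$ copies of the result to a root that only listens. This paper asks how many copies are needed if messages may be coded and up-correction may take $r$ rounds. The setting is deterministic summation of long vectors over a finite abelian group, with sufficiently many processes that send in a fixed order. If the root keeps one buffer of a common size per subtree, the infimum is exactly $\lfloor f/r\rfloor+1$ copies, so $f+1$ is optimal for one round. If only the bits that arrive are counted, it lies between $\lfloor f/(r+1)\rfloor+1$ and $f/(r+1)+1$. The lower bounds hold for arbitrary encodings.

## 1 Introduction

In a reduce operation many processes each hold a value, and one process, the *root*, is to obtain the sum. The values usually travel up a tree, so one failed process can cut off many others.

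Küttler and Härtig [10] prevent this with *up-correction*. To tolerate $f$ failures, they give the root $f+1$ subtrees, and every process first passes its value to one member of each subtree. Any subtree without a failure then produces a complete result. For a result of $B$ bits the root is sent $(f+1)B$ bits, which suits the small messages that their algorithm is meant for.

For big messages it is natural to replace the copies by fragments of an erasure code. This removes almost all of the overhead if the failed processes are dead from the start [8]. A process that fails *while* distributing its fragments, however, reaches only some subtrees. The subtrees then hold fragments of different sums. The root cannot simply combine them, because every input must be included entirely or not at all.

The question studied here is how many copies are really necessary, and how many can be saved by spending $r$ rounds on up-correction instead of one.

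The algorithms considered are deterministic. They run $r$ rounds of exchange followed by a tree phase in disjoint subtrees, and the root never sends. Values are long vectors over a finite abelian group, such as machine integers under addition. The lower bounds hold for any number $n>f$ of contributing processes. The algorithms need $n$ to be large enough, and they use the fact that a process sends its messages one after another. The results are the following.

1. **Buffer space.** Suppose that the root receives only one report per subtree, of at most $B/\kappa+o(B)$ bits for an integer $\kappa\ge1$. The smallest possible number of subtrees is exactly
$$m^*(\kappa)=f+\kappa+\lfloor f/r\rfloor\cdot\max(0,\kappa-r).$$
Over all common report sizes, the infimum of the total buffer space is $\lfloor f/r\rfloor+1$ copies (Theorems 2 and 8). For $r=1$, no code improves on [10] in this measure.

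2. **Traffic.** Suppose that message lengths may vary, that the root may be addressed in every round, and that only arriving bits are counted. Then $\lfloor f/(r+1)\rfloor+1$ copies are necessary in the worst case, and $f/(r+1)+1$ are sufficient (Theorems 3 and 9). In this measure one round already allows the $f+1$ copies to be reduced to $f/2+1$.

3. **Load of the other processes.** Buffer space of $\lfloor f/r\rfloor+1+\varepsilon$ copies can be achieved while no process sends more than that amount (Theorem 4).

For example, the infima for $f=12$ are as follows.

| rounds $r$ | 1 | 2 | 3 | 5 | 11 | 13 |
|---|---|---|---|---|---|---|
| buffer space, in copies | 13 | 7 | 5 | 3 | 2 | 1 |
| traffic, in copies | 7 | 5 | 4 | 3 | 2 | 1 |

If $r+1$ does not divide $f$, the two bounds on traffic differ by less than one copy. This gap is not closed in general.

## 2 Related work

The division into up-correction and a tree phase, the semantics, and the use of lists of failed processes are taken from Küttler and Härtig [10]. They count the messages of their algorithm and do not consider lower bounds.

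SwiftAgg+ [8] uses a similar arrangement of groups and parallel trees for secure aggregation, with polynomial codes in place of copies. Its load approaches one copy. Its dropped users are silent throughout, so they do not cause the trees to hold different sums. Chen, Yu, Zhao and Gibbons [4] prove communication lower bounds for sums under crashes. Those bounds concern adversarial network topologies, whereas here any two processes can communicate.

The closest coding results concern storage. In multi-version coding, Wang and Cadambe [12] show that $\nu$ versions and $c$ contacted servers force about $\nu/(c+\nu-1)$ copies per server. Two of their ideas are used below: decoding from the most frequent version, and counting the information in several nearly identical states. Related bounds for asynchronous registers are given in [2, 11]. There, the bounds that grow with $f$ restrict either the encoding [11] or the number of phases that carry data, to one [2]. Ali et al. [1] let servers learn the states of their neighbours in a fixed graph. None of these works determines a cost as a function of the number of rounds of failure-prone exchange.

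Chaudhuri, Herlihy, Lynch and Tuttle [3] show that $k$-set agreement takes $\lfloor f/k\rfloor+1$ synchronous rounds. The way in which extra rounds limit disagreement in Section 4 is theirs. So is the idea of overlaying $k$ of the classical chains of executions [6, 7] and applying Sperner's lemma. Their theorem does not apply to reduce directly, since reduce has a single output and a report need not represent any particular sum. Section 5 instead finds $k+1$ *independent sums* that can be decoded from almost the same messages.

## 3 Failures

There are $n$ processes $1,\dots,n$ besides the root. At most $f<n$ of them fail, before or during the operation. As in [10], nothing is required if the root fails, so it is assumed to stay alive.

A process executes its send operations sequentially, and it fails by stopping. Messages sent before the failure arrive unchanged. A process that waits for a message either receives it or learns that the sender stopped before sending it. Failures are not observed in any other way.

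The usual synchronous crash model lets a failing process deliver an arbitrary subset of the messages of a round. The lower bounds hold in that model too, since it permits more failures.

## 4 Reduce

Let $A$ be a nontrivial finite abelian group. Process $p$ has an input $x_p\in G=A^L$, and $B=\log_2|G|$. The root can add an input of its own locally, so that input is omitted. Asymptotic notation refers to $L\to\infty$, with all other parameters and the communication schedule fixed. Throughout, $r\ge1$ and $K=\lfloor f/r\rfloor$.

### 4.1 Semantics

In every execution with at most $f$ failures, the root must output $\sum_{p\in S}x_p$ for some set $S$ that contains all non-failed processes. The set may depend on the inputs and on the failures. The root does not have to name it.

### 4.2 Up-correction

**Definition.** An *algorithm with $r$ rounds of up-correction* is a deterministic algorithm that satisfies these semantics and has the following form.

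1. In each of $r$ rounds, every process sends messages to a fixed list of recipients, in a fixed order. The list may contain repetitions, the sender, and the root. The contents are arbitrary functions of the sender's input and of what it observed in earlier rounds. They may be empty.

2. The processes are partitioned into $m$ *subtrees*, each with a *head*. In the tree phase, the members of a subtree communicate arbitrarily among themselves. Each head finally sends one binary string, its *report*, to the root.

3. The root sends nothing. Its output is a function of its *view*, the set of messages it receives, each tagged with the send operation that produced it.

The *traffic* $D$ is the largest total length of the messages in a view, over all inputs and all executions with at most $f$ failures. If the root is sent only reports, each of at most $b$ bits, the *buffer space* is $mb$.

When $f+1$ divides $n$, the algorithm of [10] has this form with $r=1$, $m=f+1$ and $b=B+O(1)$. Taking every process as its own subtree gives all algorithms with $r+1$ rounds, fixed sending orders, and a root that only listens.

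The last restriction lets processes finish without waiting for the root, and it is essential for the lower bounds. A root that may answer could simply announce which inputs are to be included.

### 4.3 Fragments

For $\kappa\le m$ there are homomorphisms $\mathrm{enc}_1,\dots,\mathrm{enc}_m$ on $G$ whose values have $B/\kappa+O(1)$ bits, such that any $\kappa$ of the *fragments* $\mathrm{enc}_j(x)$ determine $x$. Over a large field this is a Reed–Solomon code. For general $A$ the following construction, which goes back to Desmedt and Frankel [5], can be used.

Let $\pi\ge m$ be a prime, $\zeta$ a primitive $\pi$-th root of unity, and $\alpha_j=1+\zeta+\dots+\zeta^{j-1}$. For $0<d<\pi$, the element $\alpha_d$ is a unit of $\mathbb Z[\zeta]$. Its inverse is $\sum_{i=0}^{e-1}\zeta^{di}$, where $de\equiv1\pmod\pi$. Hence $\alpha_j-\alpha_i=\zeta^i\alpha_{j-i}$ is a unit for $1\le i<j\le m$.

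The group $A^{\pi-1}\cong A\otimes\mathbb Z[\zeta]$ is a $\mathbb Z[\zeta]$-module. Pad $x$ to a length divisible by $\kappa(\pi-1)$, split it into equal blocks $x^{(0)},\dots,x^{(\kappa-1)}$, and put $\mathrm{enc}_j(x)=\sum_i\alpha_j^{\,i}x^{(i)}$. Any $\kappa$ fragments give a Vandermonde system whose determinant is a unit.

### 4.4 Algorithms

In both algorithms below, a *valid report* of subtree $j$ is a pair
$$\Bigl(M,\ \mathrm{enc}_j\bigl(\textstyle\sum_{p\notin M}x_p\bigr)\Bigr),$$
where $M$ is a set of failed processes. The root looks for $\kappa$ valid reports with the same $M$ and decodes them. In every round, all senders address their recipients in increasing order. A message to oneself takes its normal place in that order.

The first algorithm is designed for low cost at the root. Its heads are the processes $1,\dots,m$, and they form the committee $C_r$. The committees $C_1,\dots,C_{r-1}$ have $f+1$ members each, and all committees are disjoint. This requires $n\ge m+(r-1)(f+1)$. Only the heads act in the tree phase.

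**Algorithm 1: up-correction by committees**

```
round 1:
    every process sends its input to the members of C_1
    each member of C_1 sets
        M <- the processes it did not hear from
        s <- the sum of the inputs it received
round t = 2, ..., r:
    each member of C_(t-1) sends (M, s) to the members of C_t
    each member of C_t keeps a received pair with the smallest M
tree phase, at head j:
    fixed rule:     report (M, enc_j(s))
    adaptive rule:  if |{1,...,j} \ M| <= f+r+1, report (M, enc_j(s));
                    otherwise send an empty report
```

A head that fails in round 1 does damage twice: its report is lost, and it can make the other heads disagree. The adaptive rule lets a later head take its place in that case.

As an example, let $f=2$, $r=1$, $\kappa=2$ and $m=6$. Without failures, heads 1 to 4 each report half a copy. Now let head 1 stop after its message to head 2, and let head 4 stop after its message to head 3. Head 2 holds $M=\emptyset$ and head 3 holds $M=\{1\}$, so their fragments do not fit together. Heads 5 and 6 both hold $M=\{1,4\}$, and the rule makes them report. The root decodes their two fragments. In both executions it receives two copies, where the algorithm of [10] sends it up to three.

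Algorithm 1 places a heavy load on $C_1$. The second algorithm spreads the load by using groups, as in [8, 10]. Let $n\ge m$, and form $\lfloor n/m\rfloor$ groups of $m$ members. The $j$-th members of all groups form subtree $j$, arranged as a binary tree. The remaining processes are attached to the first group and act only as senders in round 1.

**Algorithm 2: up-correction in groups**

```
round 1:
    every process p sends enc_j(x_p) to member j of its group, j = 1, ..., m
    each member sets M <- the senders of its group it did not hear from
round t = 2, ..., r:
    each member sends M to all members of its group
    each member replaces M by the largest set it received
tree phase, at each member:
    v <- the sum of the received fragments whose senders are not in M
    for each child, receive (M', v') and set M <- M ∪ M', v <- v + v'
    if a child is missing or sent a failure flag, send a failure flag upward
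    otherwise send (M, v) upward
```

A member also receives its own set, so its $M$ only grows. It therefore has every fragment that it needs. For $r=\kappa=1$ and $m=f+1$, this is essentially the algorithm of [10].

### 4.5 Properties

A sender is *interrupted* in a round if it sends at least one of its messages of that round, but not all. A process can be interrupted in only one round. For a failed recipient, "its set" means the set that it would have computed from the messages sent to it.

**Theorem 1.** *Let $m>f$. Let $M_1,\dots,M_m$ be the sets after round $r$ of the heads in Algorithm 1, or of the members of one group in Algorithm 2.*

1. *Each $M_j$ contains only processes that did not complete round 1.*
2. *The sequence is monotone under inclusion. In Algorithm 1 it is nondecreasing.*
3. *If it takes at least $k+1$ different values, then in each of the $r$ rounds at least $k$ senders (of that group, in Algorithm 2) are interrupted.*

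*Proof.* Consider a round with $a$ interrupted senders. Every sender reaches an initial segment of the recipients. The set of senders heard by recipient $j$ therefore shrinks as $j$ grows, and it takes at most $a+1$ values. So the recipients compute at most $a+1$ different sets.

In round 1 these sets form a nondecreasing chain, and they satisfy item 1. Every later round has more than $f$ senders, so each recipient hears at least one and selects one of the earlier sets. No new sets arise, which proves items 1 and 3.

The smallest element of a shrinking family from a chain can only grow, and the largest can only shrink. This proves item 2. ∎

By item 1, every report that is neither empty nor a failure flag is valid. It remains to show that $\kappa$ of them carry the same set.

**Theorem 2.** *Let $\kappa\ge1$, $m=m^*(\kappa)$ and $n\ge m+(r-1)(f+1)$. Then Algorithm 1 with the fixed rule satisfies the semantics, with reports of $B/\kappa+O(1)$ bits.*

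*Proof.* Let $M_1,\dots,M_m$ take $k+1$ values. By Theorem 1 at least $kr$ processes fail, so $k\le K$. Consequently $m\ge f+\kappa+k(\kappa-r)$.

At least $k(r-1)$ processes are interrupted in rounds $2,\dots,r$, and these are not heads. The number of non-failed heads is therefore at least
$$m-f+k(r-1)\ \ge\ (k+1)(\kappa-1)+1.$$
Some $\kappa$ of them hold the same set. ∎

For $\kappa\le r$, where $m=f+\kappa$, the sending order is not needed. Let "smallest" refer to any fixed total order of sets. A round $t\ge2$ with $a$ interrupted senders still leaves at most $a+1$ sets, and $\kappa+k(r-1)\ge(k+1)(\kappa-1)+1$ for every $k$. With $\kappa=r$, buffer space of $f/r+1$ copies is thus also achieved when a failing process delivers an arbitrary subset of its messages.

**Theorem 3.** *Let $\kappa=r+1$, $m=2f+r+1$ and $n\ge m+(r-1)(f+1)$. Then Algorithm 1 with the adaptive rule satisfies the semantics, and*
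$$D\le\Bigl(\frac{f}{r+1}+1\Bigr)B+O(1).$$

*Proof.* Put $g(j)=|\{1,\dots,j\}\setminus M_j|$.

First the traffic is bounded. Let $j$ be the last head that sends a nonempty report. Every head that reports has completed round 1, and so is not in $M_j$. Hence there are at most $g(j)\le f+r+1$ nonempty reports. Each has $B/(r+1)+O(1)$ bits.

For correctness, note that $g(1)\le1$ and $g(m)\ge f+r+1$. Since the sets are nondecreasing, $g(j+1)\le g(j)+1$. Let $J$ be the first index with $g(J)=f+r+1$. Every non-failed head $j\le J$ sends a nonempty report.

Let $M_1,\dots,M_J$ take $k+1$ values. They form a chain, so $|M_J|\ge k$. At least $k(r-1)$ further processes are interrupted in rounds $2,\dots,r$. These are neither heads nor elements of $M_J$. Thus at least $kr$ failures lie outside $\{1,\dots,J\}\setminus M_J$, and this set contains at least
$$(f+r+1)-(f-kr)=(k+1)r+1$$
non-failed heads. Some $r+1$ of them hold the same set. ∎

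**Theorem 4.** *Let $\kappa\ge1$, $m=f+\kappa+K(\kappa-1)$ and $n\ge m$. Then Algorithm 2 satisfies the semantics. The buffer space, and the number of bits that any one process sends to others, are at most*
$$\Bigl(K+1+\frac{f-K}{\kappa}\Bigr)B+O(1).$$
*No process receives more than twice this amount.*

*Proof.* Let the sets of group $\gamma$ take $k_\gamma+1$ values after round $r$. By Theorem 1, at least $rk_\gamma$ senders of that group fail. Hence $\sum_\gamma k_\gamma\le K$.

By monotonicity, the set of member $j$ of group $\gamma$ changes $k_\gamma$ times as $j$ runs from 1 to $m$. The union over all groups therefore changes at most $K$ times, and it takes at most $K+1$ values.

At least $m-f=(K+1)(\kappa-1)+1$ subtrees contain no failed member. Each of them reports this union together with the matching fragment, because $\mathrm{enc}_j$ is a homomorphism. Some $\kappa$ of them report the same set.

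A process sends at most $m$ fragments to others and receives at most $2m$ from others. The root is sent at most $m$. All remaining data has $O(1)$ bits, and $m/\kappa=K+1+(f-K)/\kappa$. ∎

## 5 Lower bounds

Fix an arbitrary algorithm with $r$ rounds of up-correction. Its executions will be arranged in a $k$-dimensional grid, such that the view of the root changes very little between neighbours. Somewhere in this grid, $k+1$ adjacent executions produce $k+1$ independent sums.

### 5.1 Failure patterns

The *operations* of a process are its sends in rounds $1,\dots,r$, in program order, followed by one operation that stands for its entire tree phase. The latter is counted as round $r+1$.

A *pattern* $c$ states how many operations each process completes. A process fails if it does not complete all of them. It is *silent after round $t$* if it completes no operation of a later round. A pattern and the inputs determine the execution. The pointwise minimum of two patterns is written $c\wedge d$. Its failed processes are those of $c$ together with those of $d$.

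**Definition.** Let $c'$ arise from $c$ by letting one process complete one more operation $o$. The pair is a *step* in each of the following cases.

- (a) $o$ is a send to the root in one of the rounds $1,\dots,r$.
- (b) $o$ is a send in a round $t<r$ to a process that is silent after round $t$ in $c'$.
- (c) For some subtree $j$, $o$ is a send in round $r$ to a member of $j$, or the tree phase of a member of $j$.

A step is *monotone* if it has type (a) or (b), or if it has type (c) and the head of $j$ fails in $c$. A *path* is a sequence of patterns in which neighbours are equal or form a step, in either direction.

If $(c,c')$ is a step and $d$ is any pattern, then $c\wedge d$ and $c'\wedge d$ are equal or form a step of the same type. A monotone step stays monotone. This holds because additional failures preserve silence and preserve the failure of a head.

**Theorem 5.** *Let $(c,c')$ be a step, and let the inputs be the same in both executions. For type (b), the views are equal. For type (c), they differ at most in the report of subtree $j$. If the step is monotone, the view under $c$ is contained in the view under $c'$.*

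*Proof.* The process that executes $o$ does nothing afterwards, and the contents of a round depend only on earlier rounds.

In case (a), only the root observes the difference, and it gains one message. In case (b), only the recipient observes it, and the recipient takes no part in later rounds. In case (c), only members of subtree $j$ observe it, and it affects only their tree phase. If the head of $j$ fails in $c$, the one report that can differ is absent under $c$. ∎

The next statement is the classical chain argument [6, 7], adapted to these steps.

**Theorem 6.** *For every process $p$ and $0\le t\le r$ there is a path from the failure-free pattern to the pattern in which only $p$ fails, having completed exactly its operations of rounds $1,\dots,t$. In each pattern on this path, at most $\max(0,r-t-1)$ processes other than $p$ fail.*

*Proof.* The proof is by downward induction on $t$, for all processes at once. For $t=r$, one step of type (c) suffices.

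For $t<r$, first follow the path for $p$ and $t+1$. Then remove the sends of $p$ in round $t+1$, from the last to the first. If the recipient is the root, or if $t+1=r$, the removal is a step.

Otherwise let $q$ be the recipient, and let $d'$ and $d$ be the patterns before and after the removal. Let $e_0,\dots,e_\ell$ be the path for $q$ and $t+1$. Then
$$d'\wedge e_0,\ \dots,\ d'\wedge e_\ell,\quad d\wedge e_\ell,\ \dots,\ d\wedge e_0$$
is a path from $d'$ to $d$. Its middle transition has type (b), since $q$ is silent after round $t+1$ in $e_\ell$. Apart from $p$, only $q$ and at most $r-t-2$ other processes fail in each of these patterns. ∎

### 5.2 A grid of executions

Let $H$ be a set of more than $f$ processes. Start with the failure-free pattern and $U=\emptyset$. For each $h\in H$ in turn, follow the path of Theorem 6 for $h$ and $t=0$, add $h$ to $U$, and follow the path back. The resulting sequence
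$$(c_0,U_0),\dots,(c_N,U_N),\qquad U_0=\emptyset,\quad U_N=H,$$
is called the *sweep*. Each of its patterns has at most $r$ failed processes, of which at most $r-1$ are outside $H$. A process enters $U$ only while it completes no operation at all.

For $z\in\{0,\dots,N\}^k$ put $c(z)=c_{z_1}\wedge\dots\wedge c_{z_k}$. For $k=0$ this is the failure-free pattern. Given $y=(y_{p,i})\in G^{H\times\{1,\dots,k+1\}}$, define the inputs at $z$ by
$$x_p(y,z)=y_{p,k+1}+\sum_{i\le k:\ p\in U_{z_i}}y_{p,i}\qquad(p\in H).$$
Processes outside $H$ have input $0$.

Two grid points are *neighbours* if they differ by one in a single coordinate. For fixed $y$, the executions at neighbours either have the same view, or have the same inputs and patterns that form a step. Indeed, an input changes between neighbours only if its owner completes no operation.

A *chain* is a sequence $z^0,\dots,z^k$ of grid points that increases each of the $k$ coordinates by one, one coordinate at a time. The following form of Sperner's lemma is used.

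**Kuhn's lemma [9].** *Let $\lambda:\{0,\dots,N\}^k\to\{0,1\}^k$ satisfy $\lambda_i(z)=0$ whenever $z_i=0$, and $\lambda_i(z)=1$ whenever $z_i=N$. Label $z$ by the least $i$ with $\lambda_i(z)=1$, or by $k+1$ if there is none. Then some chain carries all the labels $1,\dots,k+1$.*

### 5.3 Properties

The first theorem uses only the formula for the inputs, together with $U_0=\emptyset$ and $U_N=H$.

**Theorem 7.** *For every $y$ and $z$, let $E(y,z)$ be an execution with inputs $x(y,z)$ and at most $f$ failures. Suppose that, for every $y$ and every chain, the messages in the union of the $k+1$ views have total length at most $\Lambda$. Then*
$$\Lambda\ge(k+1)B-O(\log B).$$

*Proof.* First a chain with independent outputs is found for each $y$. Afterwards the possible values of $y$ are counted.

Fix $y$. For each $z$ choose a set that justifies the output of $E(y,z)$ under the semantics, and let $S(z)$ be its intersection with $H$. This set is nonempty, because $|H|>f$. Put $\lambda_i(z)=1$ if $S(z)\cap U_{z_i}\ne\emptyset$, and $\lambda_i(z)=0$ otherwise. The conditions of Kuhn's lemma hold, so there is a chain that carries all labels.

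Let $w^i$ be the point of this chain with label $i$, and let $S_i=S(w^i)$. These points and sets define a homomorphism $\Phi$ into $G^{k+1}$ by
$$\Phi_i(y')=\sum_{p\in S_i}x_p(y',w^i),\qquad i=1,\dots,k+1.$$
The outputs along the chain are the components of $\Phi(y)$.

Each $\Phi_i$ is a sum of distinct variables $y'_{p,i'}$. By the definition of the labels, it contains no variable with $i'<i$, and it contains some variable $y'_{p_i,i}$. For $i=k+1$ the latter holds because $S_{k+1}\neq\emptyset$. Choosing these variables in the order $i=k+1,\dots,1$ gives $\Phi$ any prescribed value. So $\Phi$ is surjective, and each of its fibres is a fraction $|G|^{-(k+1)}$ of its domain.

Now assign to $y$ a *record* with three parts:

- the labelled chain and the sets $S_i$;
- for each message in the union of the views, its send operation and the views that contain it;
- the contents of these messages.

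The first two parts have $O(1)$ possible values. The third consists of $O(1)$ strings of total length at most $\Lambda$. So there are at most $2^\Lambda(\Lambda+2)^{O(1)}$ records.

A record determines $\Phi$. It also determines the views, and hence the outputs $\Phi(y)$. All $y$ with the same record thus lie in one fibre of one such homomorphism. There must be at least $|G|^{k+1}=2^{(k+1)B}$ records, and the claim follows. ∎

**Theorem 8.** *Let an algorithm with $r$ rounds of up-correction send the root only the reports of its $m$ subtrees, each of at most $b$ bits. Then, for every integer $0\le k\le K$,*
$$(m-f+kr)\,b\ \ge\ (k+1)B-O(\log B).$$
*In particular, $mb\ge(K+1)B-O(\log B)$. If $b\le B/\kappa+o(B)$, then $m\ge m^*(\kappa)$.*

*Proof.* First, $m>f$. Otherwise all heads can fail while another process survives, and the root learns nothing about the input of that process. So $H$ can be taken to be the set of heads.

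Fix $y$. Let $R_j(z)$ be the report of subtree $j$ under the pattern $c(z)$ and the inputs $x(y,z)$, with $R_j(z)=\bot$ if its head fails. There are no steps of type (a). By Theorem 5, the lists of the $m$ entries $(j,R_j(z))$ at two neighbours differ in at most one entry.

Put $\tau=f-k(r-1)$, so that $0\le\tau<m$. Order the entries by placing those with $\bot$ first and breaking ties by $j$. Let $V(z)$ consist of the last $m-\tau$ entries. Define $E(y,z)$ by letting the heads of the first $\tau$ entries fail at the start of the tree phase, unless they already fail. This affects no other report, so every report received in $E(y,z)$ is in $V(z)$.

This execution has at most $f$ failures. If at least $\tau$ heads fail in $c(z)$, nothing was added, and there are at most $kr\le f$ failures. Otherwise exactly $\tau$ heads fail, together with at most $k(r-1)$ other processes.

Two neighbours have $m-1$ entries in common, in the same relative order. The last $m-\tau-1$ of these belong to both of their sets $V$. Each move along a chain therefore contributes at most one new entry. The union of the views along a chain contains at most
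$$m-\tau+k=m-f+kr$$
reports, and Theorem 7 gives the inequality.

The bound on $mb$ follows from $k=K$, since $Kr\le f$. For $b\le B/\kappa+o(B)$, dividing by $B$ and letting $L\to\infty$ gives $m\ge f+\kappa+k(\kappa-r)$. The choices $k=0$ and $k=K$ yield $m\ge m^*(\kappa)$. ∎

Theorems 2 and 8 determine the number of subtrees exactly. For $\kappa\ge r$, the buffer space in Theorem 2 is $K+1+(f\bmod r)/\kappa$ copies. The infimum over all algorithms and all $n$ is thus $K+1$, and it is attained when $r$ divides $f$.

When lengths vary, a single changed report can be very long, and counting reports is not enough. One additional failure per coordinate removes this difficulty.

**Theorem 9.** *Every algorithm with $r$ rounds of up-correction has traffic*
$$D\ \ge\ \Bigl(\Bigl\lfloor\frac f{r+1}\Bigr\rfloor+1\Bigr)B-O(\log B).$$

*Proof.* Let $H$ be the set of all $n$ processes, and let $k=\lfloor f/(r+1)\rfloor$. Let $d_j$ be the pattern in which only the head of subtree $j$ fails, at the start of its tree phase. In the sweep, replace every step $(c,c')$ of type (c) for subtree $j$ by
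$$c,\quad c\wedge d_j,\quad c'\wedge d_j,\quad c',$$
traversed in the same direction and with $U$ unchanged.

Any two consecutive patterns here are equal or form a monotone step. So all steps of the new sweep are monotone, and each of its patterns has at most $r+1$ failures. Build the grid from the new sweep, and let $E(y,z)$ have the pattern $c(z)$. It has at most $k(r+1)\le f$ failures.

Fix $y$ and a chain. The chain lies in the cube $z^0+\{0,1\}^k$. In each coordinate, choose that one of the two values whose pattern in the sweep is larger, or either one if the patterns are equal. This defines a corner $z^*$ of the cube.

Every corner can be moved to $z^*$ by changing one coordinate at a time to its chosen value. By Theorem 5, each such move preserves all messages in the view. The views along the chain are therefore all contained in the view of the single execution $E(y,z^*)$, whose total length is at most $D$. Theorem 7 applies with $\Lambda=D$. ∎

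Together with Theorem 3, this shows that for sufficiently large $n$ the optimal traffic is exactly $f/(r+1)+1$ copies whenever $r+1$ divides $f$.

## References

[1] R. E. Ali, V. R. Cadambe, J. Llorca, and A. M. Tulino, "Fundamental limits of erasure-coded key-value stores with side information," arXiv:1805.04337.

[2] V. R. Cadambe, Z. Wang, and N. Lynch, "Information-theoretic lower bounds on the storage cost of shared memory emulation," PODC, 2016. arXiv:1605.06844.

[3] S. Chaudhuri, M. Herlihy, N. A. Lynch, and M. R. Tuttle, "Tight bounds for k-set agreement," *Journal of the ACM*, vol. 47, 2000.

[4] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *Journal of the ACM*, vol. 61, 2014.

[5] Y. Desmedt and Y. Frankel, "Perfect homomorphic zero-knowledge threshold schemes over any finite abelian group," *SIAM Journal on Discrete Mathematics*, vol. 7, 1994.

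[6] C. Dwork and Y. Moses, "Knowledge and common knowledge in a Byzantine environment: Crash failures," *Information and Computation*, vol. 88, 1990.

[7] M. J. Fischer and N. A. Lynch, "A lower bound for the time to assure interactive consistency," *Information Processing Letters*, vol. 14, 1982.

[8] T. Jahani-Nezhad, M. A. Maddah-Ali, S. Li, and G. Caire, "SwiftAgg+: Achieving asymptotically optimal communication loads in secure aggregation for federated learning," arXiv:2203.13060.

[9] H. W. Kuhn, "Some combinatorial lemmas in topology," *IBM Journal of Research and Development*, vol. 4, 1960.

[10] M. Küttler and H. Härtig, "Fault-tolerant Reduce and Allreduce operations based on correction," arXiv:2602.22445, 2026.

[11] A. Spiegelman, Y. Cassuto, G. Chockler, and I. Keidar, "Space bounds for reliable storage: Fundamental limits of coding," PODC, 2016. arXiv:1507.05169.

[12] Z. Wang and V. R. Cadambe, "Multi-version coding: An information theoretic perspective of consistent distributed storage," arXiv:1506.00684.
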